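# SUCAG Far from the Optimum: Global Step Sizes on Graphs and the Role of Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SUCAG method minimizes a finite sum by passing gradient and Hessian information along a random walk. Near the optimum, neither its step size nor its asymptotic rate depends on the graph. We ask which step sizes give linear convergence uniformly over all starting points. For vertex-transitive graphs we prove a convergence criterion and an instability criterion, and the two match on tori. On the $D$-dimensional torus with $N$ agents and a fixed large condition number, the largest safe step size has order $N^{-2/D}$ for $D=1$ and for every $D\ge3$. For $D=2$ it does not decay with $N$. For $D\ge 3$ the loss is caused by the term that makes SUCAG unbiased under independent sampling: without it, the step size $1/L$ is safe on every large torus of dimension at least two.

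## 1 Introduction

Suppose that $N$ agents, placed on the vertices of a graph, wish to solve
$$\min_{\theta\in\mathbb R^d}F(\theta),\qquad F(\theta):=\frac1N\sum_{j=1}^Nf_j(\theta),\tag{1}$$
where only agent $j$ knows the smooth, strongly convex function $f_j$. In the SUCAG method of Wai, Freris, Nedić and Scaglione [1], a token performs a random walk and carries the average of the agents' latest Taylor models. The method adds one term to the earlier CIAG method [2], so that its gradient estimate is unbiased under independent uniform sampling.

It is shown in [1] that SUCAG, started close enough to the optimum, can use the step size of gradient descent on any connected graph. The permitted step size tends to zero as the initial error grows. This leaves a natural question: *which step sizes work from every starting point, and do they depend on the graph?*

They do, and the dependence is not monotone in the connectivity. The table gives the order of the largest safe value of $\gamma L$ on the torus $\mathbb Z_n^D$. Here $\gamma$ is the step size, $L$ is the smoothness constant, $N=n^D\to\infty$, and the condition number is large but fixed.

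| Graph | SUCAG (unbiased) | CIAG (biased) |
|---|---|---|
| $D=1$ | $N^{-2}$ | $N^{-2}$ |
| $D=2$ | $1$ | $1$ |
| $D\ge3$ | $N^{-2/D}$ | $1$ |

Below these orders, the expected relative error from the worst starting point decays exponentially. Above them it can grow exponentially.

The intuition is as follows. In a transient lattice the token keeps meeting stale agents from a single region, so the added term acts as a persistent force. In a recurrent lattice it mostly meets agents that it has just refreshed, so the added term nearly vanishes. What remains is essentially CIAG, which is stable if the walk mixes much faster than it hits a given vertex. Recurrence requires $D\le2$, and the last property requires $D\ge2$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for a random vector. All entries of the $N\times N$ matrix $\Pi$ equal $1/N$. The imaginary unit is $\iota$, and $^*$ is the conjugate transpose.

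### 1.1 Overview of Existing Guarantees

The global step size conditions in [1–3] involve the initial error, the Lipschitz constant of the Hessians, and the delays. Incremental and stochastic Newton methods use the same Taylor models. They were analyzed locally in [4, 5], and globally in [4] with a damping factor that shrinks with $N$. Gower, Le Roux and Bach [6] study Hessian control variates under independent sampling. Recent second-order methods with global guarantees [7, 8] access the components freely, without following a walk.

For first-order methods, Finito [9] shows that a large $N$ can stabilize an aggressive step under independent sampling. Under Markov sampling, SAG and SAGA have been analyzed through hitting times and bounds on staleness [10, 11]. We know of no earlier work that finds the order of the global step size of a curvature-aided method on a family of graphs.

Two of our tools are classical. We remove Markov noise by solving a Poisson equation [12], and we use an energy function like those for inertial dynamics with Hessian damping [13]. The condition that mixing be faster than hitting is familiar from the exponential approximation of hitting times [14, Ch. 3].

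## 2 The SUCAG Method

Agent $j$ stores the point $w_j^k$ at which it was last activated before iteration $k$. Its gradient model and its residual are
$$g_j^k(\theta):=\nabla f_j(w_j^k)+\nabla^2f_j(w_j^k)(\theta-w_j^k),\qquad r_j^k:=\nabla f_j-g_j^k .$$
Their averages over $j$ are denoted by $G^k$ and $\bar r^k=\nabla F-G^k$. For $\alpha\in[0,1]$ and active agent $i_k$, we study
$$\theta^{k+1}=\theta^k-\gamma\big(G^k(\theta^k)+\alpha\,r_{i_k}^k(\theta^k)\big),\qquad w_{i_k}^{k+1}=\theta^k,\tag{2}$$
with the other stored points unchanged. SUCAG is the case $\alpha=1$, and CIAG is the case $\alpha=1/N$.

### 2.1 Distributed Implementation

The sequence $(i_k)$ is a Markov chain with transition matrix $P$, and $N\ge2$. We set $\mathcal F_k=\sigma(i_0,\dots,i_k)$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, so that $\theta^{k+1}$ is $\mathcal F_k$-measurable.

**A1.** *The matrix $P$ is symmetric, irreducible, and invariant under a transitive group of permutations of the agents.*

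Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$ be the eigenvalues of $P$. Let $Z$ be the pseudoinverse of $I-P$, with rows $Z_i$, and let $\sigma_j=\min\{t\ge1:i_t=j\}$. Define
$$T:=1+\sum_{l\ge2}\frac1{1-\lambda_l},\qquad t_{\rm rel}:=\frac1{1-\lambda_2},\qquad \delta_m:=\mathbb P_j(\sigma_j>m),$$
$$\tau:=\max\Big\{1,\ \|Z_i\|_{\ell^1},\ \sum_lP_{il}\|Z_i-Z_l\|_{\ell^1}^2\Big\}.$$
By A1, these do not depend on $i$ or $j$. The number $T$ is the mean of $\sigma_j$ from a uniform start, and $\tau$ measures the mixing time.

We use the standard identities $\mathbb E_j\sigma_j=N$ and $\mathbb E_i\sigma_j=N(Z_{jj}-Z_{ij})$ for $i\ne j$, where the subscript is the starting vertex [14, Ch. 2]. Since $1/(1-\lambda)\ge1+\lambda+\lambda^2/2$ on $[-1,1)$,
$$T\ge N-1+\tfrac12(\operatorname{tr}P^2-1)\ge N-1.\tag{3}$$
Since $Z\succeq0$ and $Z_{jj}=(T-1)/N$, it follows that $\mathbb E_i\sigma_j\le2T$ for all $i,j$.

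## 3 Convergence Analysis

**A2.** *Each $f_j$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_j\preceq LI$ with $\mu>0$.*

Write $\kappa=L/\mu$, and let $\theta^\star$ solve (1). Unlike [1], we bound the curvature of each component, as is possible in regularized logistic regression. With $w_j^0=\theta^0$ for all $j$ and $i_0$ uniform, define
$$\mathcal A_k:=\sup_{\theta^0\ne\theta^\star}\frac{\mathbb E\|\theta^k-\theta^\star\|}{\|\theta^0-\theta^\star\|}.$$
We call $\gamma$ *safe* if $\limsup_k\mathcal A_k^{1/k}<1$ for every problem satisfying A2. We call it *unstable* if $\limsup_k\mathcal A_k^{1/k}>1$ for some such problem with Lipschitz Hessians.

**Theorem 1.** *For each $\kappa$ there are constants $c,C>0$ with the following property. Assume A1, A2, $0<\gamma\le1/L$, and one of the conditions*

*(a) $\gamma L\tau\le c$;*

*(b) $\tau\le cT$, and $\alpha(\gamma Lm+\sqrt{\delta_m})\le c$ for some integer $m\ge0$.*

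*If $\theta^0$ and all $w_j^0$ lie within distance $\rho$ of $\theta^\star$, then for every $i_0$ and every $k\ge0$,*
$$\|\theta^k-\theta^\star\|_2\le C\rho(1-\eta)^k,\qquad\eta:=\frac{\min\{\gamma L,1/T\}}{64\kappa^3}.$$
*In particular, $\gamma$ is safe.*

**Theorem 2.** *For each $\vartheta\ge1$ there is a constant $C$ with the following property. Assume A1, $t_{\rm rel}\ge2$, and*
$$(1+1/\vartheta)\,\alpha N\le T\le\vartheta\,(\alpha N+t_{\rm rel}).\tag{4}$$
*If $\kappa\ge C$ and $\gamma Lt_{\rm rel}\ge C$, then $\gamma$ is unstable. More precisely, some problem satisfying A2, with Lipschitz Hessians, has $\limsup_k\mathcal A_k^{1/k}\ge1+1/(CT)$.*

Two comments are in order. First, Theorem 1 does not need Lipschitz Hessians. When they are Lipschitz, it also gives the asymptotic rate $1-\gamma\mu$ from every start. Indeed, by the Borel–Cantelli lemma, almost surely $\varrho:=\limsup_k\|\theta^k-\theta^\star\|^{1/k}<1$ and all delays are $O(\log k)$. The residuals are quadratic in the delayed errors, so $\varrho\le\max\{1-\gamma\mu,\varrho^2\}$. Hence $\varrho\le1-\gamma\mu$. This almost sure conclusion also covers the empty initial memory of [1], by restarting the argument once every agent has been visited.

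Second, Theorem 2 concerns the expected error from the worst starting point, which may depend on $k$. It excludes every bound on the expected relative error that is uniform in time and in the start. It does not assert almost sure divergence from a fixed start.

### 3.1 Proof of Theorem 1

Normalize $L=1$, $\theta^\star=0$ and $F(0)=0$, and assume $\rho>0$. Each $r_j^k$ is then $1$-Lipschitz and vanishes at $w_j^k$. In this subsection, the constants in $\lesssim$ and $O(\cdot)$ depend only on $\mu=1/\kappa$.

Call $(y^k)$ *predictable* if $y^0$ is deterministic and $y^{k+1}$ is $\mathcal F_k$-measurable. For such a sequence put
$$\xi_y^k:=\sum_jZ_{i_kj}\,r_j^k(y^k).$$
The first lemma takes the place of unbiasedness. Up to terms that we can control, an activation reveals the fraction $N/T$ of the mean residual.

**Lemma 1.** *For every predictable sequence,*
$$\tfrac TN\big(r_{i_k}^k(y^k)-r_{i_k}^{k+1}(y^k)\big)=\bar r^k(y^k)+\xi_y^k-\mathbb E_k\xi_y^{k+1}+e_y^k,$$
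*where $e_y^k$ is $\mathcal F_k$-measurable and $\|e_y^k\|\le\|y^k-\theta^k\|+\tau\|y^{k+1}-y^k\|$.*

**Lemma 2.** *Let $R\ge\rho$ and $R_k=R(1-\eta)^k$. Let $y$ be predictable, and suppose that $\|\theta^k\|_2,\|y^k\|_2\le R_k$ for all $k\le K$. Then the following hold for $k\le K$.*

*(i) For every integer $0\le m\le1/\gamma$,*
$$\|r_{i_k}^k(\theta^k)\|_2\lesssim(\gamma m+\sqrt{\delta_m}+\rho/R)\,R_k.$$
*The same bound holds for $\bar r^k(\theta^k)$, with $\delta_m$ replaced by its upper bound $\min\{1,2T/(m+1)\}$. In particular, $\|\theta^{k+1}-\theta^k\|_2\lesssim\gamma R_k$.*

*(ii) We have $\|\xi_y^k\|_2\lesssim\tau R_k$. If $k<K$, then also $\|\xi_y^{k+1}-\mathbb E_k\xi_y^{k+1}\|_2\lesssim\sqrt\tau R_k$.*

All lemmas are proved in the appendix. We also use the following fact, which holds by induction when $4\eta\le\pi_0\le1$ and $Q\ge0$:
$$X_{k+1}\le(1-\pi_0)X_k+\pi_0QR_k^2\ \ (k<K)\quad\Longrightarrow\quad X_k\le\max\{X_0/R^2,2Q\}R_k^2\ \ (k\le K).\tag{5}$$

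Let $\epsilon\in(0,1)$ be small, depending only on $\mu$, and set $c=\epsilon^5$. One of three cases holds:

- **I.** $\gamma T\le\epsilon^3$.
- **II.** $\gamma\tau\le\epsilon^2$ and $\tau/T\le\epsilon^2$.
- **III.** $\tau/T\le\epsilon^2$, and $\alpha(\gamma m+\sqrt{\delta_m})\le\epsilon$ for some $m\le1/\gamma$.

Indeed, (a) implies I or II. Condition (b) implies III, because any $m>1/\gamma$ can be replaced by $m=0$.

**Case I.** Fix $K$, and let $R\ge\rho/\epsilon$ be the smallest number for which $\|\theta^k\|_2\le R_k$ for all $k\le K$. Lemma 2 with $y=\theta$ and $m=\lfloor\epsilon/\gamma\rfloor$ bounds both residuals in
$$\theta^{k+1}=\theta^k-\gamma\nabla F(\theta^k)+\gamma\big(\bar r^k-\alpha r_{i_k}^k\big)(\theta^k)$$
by $O(\epsilon R_k)$. Hence $\|\theta^{k+1}\|_2^2\le(1-\gamma\mu)\|\theta^k\|_2^2+O(\gamma\epsilon^2R_k^2)$, and (5) gives $\|\theta^k\|_2\lesssim\epsilon R_k$. For small $\epsilon$, minimality forces $R=\rho/\epsilon$. As $K$ is arbitrary, this proves the claim.

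**Cases II and III.** Put $a=\alpha N/T$ in Case II and $a=0$ in Case III, and let $b=\min\{a,1\}$. By (3), $0\le a-b\le1/T\le\epsilon^2$. The map
$$V^k:=b\nabla F+(1-b)G^k=G^k+b\,\bar r^k$$
has a symmetric Jacobian with spectrum in $[\mu,1]$. We compare $\theta^k$ with a slower sequence:
$$y^0=\theta^0,\qquad v^k=V^k(y^k),\qquad y^{k+1}=y^k-\frac\nu Tv^k,\qquad\nu:=\min\{\gamma T,\epsilon^{-1/2}\}.$$
Fix $K$, and let $R\ge\rho/\epsilon$ be the smallest number for which
$$\|\theta^k\|_2^2+\|y^k\|_2^2+\nu\|v^k\|_2^2\le R_k^2\qquad(k\le K).\tag{6}$$
We show that the left side is $O(\epsilon^{1/2}R_k^2)$. As in Case I, this forces $R=\rho/\epsilon$ and finishes the proof. Note that $v^k=\nabla F(y^k)-(1-b)\bar r^k(y^k)$, so Lemma 2 also gives $\|v^k\|_2\lesssim R_k$.

*Step 1: the two sequences stay close.* For a symmetric, $\mathcal F_k$-measurable matrix $M$ with spectrum in $[\mu,1]$,
$$\theta^{k+1}-y^{k+1}=(I-\gamma M)(\theta^k-y^k)-\gamma\big(\alpha r_{i_k}^k-b\bar r^k\big)(\theta^k)-(\gamma-\nu/T)v^k .$$
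The last term vanishes unless $\nu=\epsilon^{-1/2}$. By (6), its norm $\|\cdot\|_2$ is therefore at most $\gamma\epsilon^{1/4}R_k$.

In Case III, the middle term has norm $O(\gamma\epsilon R_k)$ by Lemma 2. In Case II, Lemma 1 applied to $\theta$ gives
$$\big(\alpha r_{i_k}^k-b\bar r^k\big)(\theta^k)=a(\xi_\theta^k-\mathbb E_k\xi_\theta^{k+1})+ae_\theta^k+(a-b)\bar r^k(\theta^k),$$
and the last two terms have norm $O(\epsilon^2R_k)$.

Set $\Delta^k=\theta^k-y^k-\gamma a\xi_\theta^k$. In both cases $\|\gamma a\xi_\theta^k\|_2\lesssim\epsilon^2R_k$, and
$$\Delta^{k+1}=(I-\gamma M)\Delta^k+\gamma u^k-\gamma a(\xi_\theta^{k+1}-\mathbb E_k\xi_\theta^{k+1}),$$
where $u^k$ is $\mathcal F_k$-measurable and $\|u^k\|_2\lesssim\epsilon^{1/4}R_k$. The last term is a martingale difference with second moment $O(\gamma\epsilon^2R_k^2)$. Thus
$$\|\Delta^{k+1}\|_2^2\le(1-\gamma\mu)\|\Delta^k\|_2^2+O(\gamma\epsilon^{1/2}R_k^2).$$
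By (5),
$$\|\theta^k-y^k\|_2\lesssim\epsilon^{1/4}R_k.\tag{7}$$

*Step 2: the slow sequence converges.* Since $V^{k+1}-V^k=\frac{1-b}N(r_{i_k}^k-r_{i_k}^{k+1})$, Lemma 1 gives
$$v^{k+1}-v^k=\tfrac1T\Big[\nabla F(y^k)-(I+\nu M')v^k+(1-b)(\xi_y^k-\mathbb E_k\xi_y^{k+1}+e_y^k)\Big],$$
where $M'$ has the same properties as $M$. Put $h^k=(1-b)\xi_y^k/T$ and $p^k=v^k+h^k$. Then
$$y^{k+1}-y^k=-\tfrac\nu T(p^k-h^k),$$
$$p^{k+1}-p^k=\tfrac1T\big[\nabla F(y^k)-(I+\nu M')p^k+z^k\big]+(h^{k+1}-\mathbb E_kh^{k+1}),$$
with $z^k=(I+\nu M')h^k+(1-b)e_y^k$. Lemma 2 and (7) yield
$$\|h^k\|_2\lesssim\epsilon^2R_k,\qquad\|z^k\|_2\lesssim\epsilon^{1/4}R_k,\qquad\|h^{k+1}-\mathbb E_kh^{k+1}\|_2^2\lesssim\epsilon^2R_k^2/T.\tag{8}$$

Consider the energy
$$\Phi(y,p):=F(y)+\frac\nu2\|p\|^2-\omega\langle y,p\rangle,\qquad\omega:=\frac{\mu^2\nu}{2(1+\nu)}.$$
As $\omega^2\le\mu^2\nu/4$, we have
$$\tfrac\mu4\|y\|^2+\tfrac\nu4\|p\|^2\le\Phi(y,p)\le\|y\|^2+\nu\|p\|^2.\tag{9}$$
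Expand $\Phi^{k+1}:=\Phi(y^{k+1},p^{k+1})$ around $(y,p)=(y^k,p^k)$. The conditional mean of the first-order term, multiplied by $T$, is
$$\begin{aligned}&\omega\nu\|p\|^2-\nu\langle p,(I+\nu M')p\rangle-\omega\langle y,\nabla F(y)\rangle+\omega\langle y,(I+\nu M')p\rangle\\&\qquad+\langle\nu p-\omega y,z^k\rangle+\nu\langle\nabla F(y)-\omega p,h^k\rangle.\end{aligned}$$
Write $\hat p=(1+\nu)\|p\|$. The first line is at most
$$\tfrac\omega4\hat p^2-\tfrac{2\omega}\mu\hat p^2-\omega\mu\|y\|^2+\omega\|y\|\hat p\le-\tfrac{\omega\mu}2\|y\|^2-\tfrac\omega\mu\hat p^2 .$$
The term with $z^k$ is at most $\omega(2\hat p/\mu^2+\|y\|)\|z^k\|$. By Young's inequality and (9), these terms together are at most $-\frac{\omega\mu}4\Phi^k+O(\omega\|z^k\|^2)$. The term with $h^k$ has mean $O(\nu\epsilon^2R_k^2)$.

The second-order remainder is at most $\|y^{k+1}-y^k\|^2+\nu\|p^{k+1}-p^k\|^2$. By (8) and $1/T\le\epsilon^2$, its mean is $O(\nu(1+\nu)^2\epsilon^2R_k^2/T)$. Since $\nu(1+\nu)^2\lesssim\omega(1+\nu)^3\lesssim\omega\epsilon^{-3/2}$, we obtain
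$$\mathbb E\Phi^{k+1}\le\Big(1-\frac{\omega\mu}{4T}\Big)\mathbb E\Phi^k+O\Big(\frac\omega T\epsilon^{1/2}R_k^2\Big).$$

We have $\omega\ge\frac{\mu^2}4\min\{\gamma T,1\}$, so $\omega\mu/(4T)\ge4\eta$. Also $\|v^0\|\le3\rho\le3\epsilon R$, so $\mathbb E\Phi^0\lesssim\epsilon^{3/2}R^2$. Hence (5) gives $\mathbb E\Phi^k\lesssim\epsilon^{1/2}R_k^2$. By (7), (8) and (9), the left side of (6) is $O(\epsilon^{1/2}R_k^2)$, as required. ∎

### 3.2 Proof of Theorem 2

We first reduce to a linear recursion, then compute its mean in a frame that moves with the token, and finally choose the data so that this mean grows.

Given symmetric matrices $A_j,H_j$, the *linear recursion* is (2) with $\nabla f_j(\theta)$ replaced by $A_j\theta$ and $\nabla^2f_j$ replaced by $H_j$. Denote its iterates by $x^k$. It starts from a unit vector $x^0$, with $w_j^0=x^0$ and $i_0$ uniform.

**Lemma 3.** *Suppose that all $A_j,H_j$ have spectrum in $[2\mu,L/2]$. Then there is a single problem satisfying A2, with Lipschitz Hessians, for which $\mathcal A_k\ge\mathbb E\|x^k\|$ for all $k$.*

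Choose unit vectors $\varphi_j\in\mathbb C^q$ with a group-invariant Gram matrix and
$$\sum_jP_{ij}\varphi_j=\lambda_2\varphi_i,\qquad\sum_j\varphi_j=0,\qquad\frac1N\sum_j\varphi_j\varphi_j^*=\frac Iq .$$
In general, one can evaluate an orthonormal basis of the $\lambda_2$-eigenspace at $j$ and multiply by $\sqrt{N/q}$. On a torus, one can take $q=1$ and $\varphi_j=e^{2\pi\iota j_1/n}$.

We work in $\mathbb C^{1+q}\cong\mathbb R^{2+2q}$, where Hermitian matrices act as real symmetric ones. Let $U_j:\mathbb C^2\to\mathbb C^{1+q}$ be the isometry $(t_0,t_1)\mapsto(t_0,t_1\varphi_j)$. For $\beta\ge2\mu$ and a Hermitian $2\times2$ matrix $\mathsf A\succeq0$, set $x^0=(1,0)$ and
$$A_j=B+U_j\mathsf AU_j^*,\quad H_j=B+U_j\mathsf HU_j^*,\quad B=\operatorname{diag}(2\mu,\beta I_q),\quad\mathsf H=\beta\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
The average of the $H_j$ is $\operatorname{diag}(\beta_0,\beta_1I_q)$, where $\beta_0=\beta+2\mu$ and $\beta_1=\beta(1+1/q)$.

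For $\operatorname{Re}\zeta>1$, put $s_0=\zeta-1$, $s_1=\zeta/\lambda_2-1$, and
$$\mathcal G:=\sum_{l=1}^N\frac\zeta{\zeta-\lambda_l},\qquad K_\ell:=\frac{\mathcal G\,(\beta_\ell+s_\ell/\gamma)}{\alpha N+1/s_\ell},\qquad\mathsf K:=\operatorname{diag}(K_0,K_1).$$

**Lemma 4.** *If $\operatorname{Im}K_1\ne0$ and $\mathsf K+\mathsf A-\mathsf H$ is singular, then $\limsup_k(\mathbb E\|x^k\|)^{1/k}\ge|\zeta|$.*

It remains to choose $\zeta$, $\beta$ and $\mathsf A$. From now on, implied constants depend only on $\vartheta$. For a small $\varepsilon>0$, take
$$\zeta=1+(\iota\varepsilon+\varepsilon^2)/T,$$
and suppose for the moment that
$$\mu\le\varepsilon^2\beta,\qquad\gamma\beta t_{\rm rel}\ge1.\tag{10}$$

For $l\ge2$ we have
$$\Big|\frac\zeta{\zeta-\lambda_l}-\frac1{1-\lambda_l}\Big|\le\frac{|s_0|}{(1-\lambda_l)^2}.$$
These errors sum to at most $|s_0|T^2$, so $s_0\mathcal G=1+\iota\varepsilon+O(\varepsilon^2)$. Since $t_{\rm rel}\le T$, we also have $s_1=(1+O(\varepsilon))/(t_{\rm rel}-1)$. Substitution gives
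$$K_0/\beta=1+\iota\varepsilon b_0+O(\varepsilon^2),\qquad K_1/\beta=-\iota b_1/\varepsilon+O(1),$$
where
$$b_0=1-\frac{\alpha N}T+\frac1{\gamma\beta T},\qquad b_1=\frac T{\alpha N+t_{\rm rel}-1}\Big(1+\frac1q+\frac1{\gamma\beta(t_{\rm rel}-1)}\Big).$$
By (4) and (10), $b_0\in[\frac1{\vartheta+1},2]$ and $b_1\in[\frac12,8\vartheta]$.

For small $\varepsilon$, the imaginary parts of $K_0$ and $K_1$ thus have opposite signs. The number $t:=(-\operatorname{Im}K_0/\operatorname{Im}K_1)^{1/2}$ lies between two positive constant multiples of $\varepsilon$. Let $\mathsf x=(1,t)^\top$ and $\mathsf y=(\mathsf H-\mathsf K)\mathsf x$. Then $\|\mathsf y\|=O(\beta)$. By the choice of $t$, the number $\mathsf x^*\mathsf y$ is real, and for small $\varepsilon$,
$$\mathsf x^*\mathsf y=\beta(1+t)^2-\operatorname{Re}K_0-t^2\operatorname{Re}K_1=\beta\big(2t+O(\varepsilon^2)\big)\ge\beta t .$$
Define $\mathsf A:=\mathsf y\mathsf y^*/(\mathsf x^*\mathsf y)$. This matrix is positive semidefinite and has norm $O(\beta/\varepsilon)$. It satisfies $\mathsf A\mathsf x=\mathsf y$, so $(\mathsf K+\mathsf A-\mathsf H)\mathsf x=0$.

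Now fix $\varepsilon=\varepsilon(\vartheta)$. Take $\beta=L/C'$, with $C'=C'(\vartheta)$ so large that $A_j,H_j\preceq(L/2)I$. Conditions (10) follow from the hypotheses with $C=C'/\varepsilon^2$. Lemmas 3 and 4 then give $\limsup_k\mathcal A_k^{1/k}\ge|\zeta|\ge1+\varepsilon^2/T$. ∎

## 4 Application to Tori

Let $P$ be the simple random walk on $\mathbb Z_n^D$, with $n\ge3$ and $N=n^D$.

**Lemma 5.** *We have $\tau\le D^2n^2$ and $T\ge(1+\frac1{4D})N-2$. For fixed $D$, $t_{\rm rel}$ has order $n^2$, while $T$ has order $n^2$, $n^2\log n$ or $n^D$ according as $D=1$, $D=2$ or $D\ge3$. For $D=2$, $\delta_m\to0$ as $m\to\infty$, uniformly in $n$.*

**Theorem 3.** *There are positive constants $c_\kappa$, $C_D$ and $n_0(\kappa,D)$ for which the following hold.*

1. *For all $D$ and $n$, every $\gamma\le c_\kappa/(LD^2n^2)$ is safe for SUCAG and for CIAG.*
2. *For $D=2$ and all $n$, every $\gamma\le c_\kappa/L$ is safe for SUCAG.*
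3. *For $D\ne2$ and $\kappa,n\ge C_D$, every $\gamma\ge C_D/(Ln^2)$ is unstable for SUCAG, already with $d=4$ variables. For $D=1$ the same is true of CIAG.*
4. *For $D\ge2$ and $n\ge n_0(\kappa,D)$, every $\gamma\le1/L$ is safe for CIAG.*

*Proof.* Let $c$ be the constant of Theorem 1. Part 1 follows from condition (a).

For $D\ge2$ we have $\tau/T\to0$. Part 4 therefore follows from condition (b), with $m=0$ and $\alpha=1/N$.

For part 2, choose $m=m(\kappa)\ge1$ such that $\sqrt{\delta_m}\le c/2$ for all $n$. Condition (b) holds when $\gamma L\le c/(2m)$ and $n$ exceeds a threshold depending on $\kappa$. Part 1 covers the finitely many remaining $n$, after $c_\kappa$ is decreased.

For part 3, condition (4) holds for large $n$ with $\vartheta=\vartheta(D)$. Indeed, $T=O(t_{\rm rel})$ when $D=1$, and $T=O(N)$ when $D\ge3$. Apply Theorem 2 with $q=1$. ∎

No $\gamma\ge2/L$ is safe, as the example $f_j=\frac L2\|\theta\|^2$ shows. This completes the table in Section 1. We have not optimized the dependence on $\kappa$. In particular, the constant in part 2 is very small, because $\delta_m$ decays only logarithmically in the plane.

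## 5 Conclusions

The independence of SUCAG from the graph is a local property. Its global step size depends on the mixing, hitting and return times of the walk. Among tori of fixed dimension, only those of dimension two allow a step size independent of the network size for every condition number. In higher dimensions, the biased method tolerates steps that are larger by a factor of order $N^{2/D}$. The sharp dependence on $\kappa$, an almost sure version of Theorem 2, and the case of graphs without symmetry remain open.

## A Proof of Lemma 1

Let $u=r_{i_k}^k(y^k)-r_{i_k}^{k+1}(y^k)$. Only the model of agent $i_k$ changes, so
$$r_j^{k+1}(y^{k+1})=r_j^k(y^k)-1_{\{j=i_k\}}u+d_j,\qquad\|d_j\|\le\|y^{k+1}-y^k\|.$$
All these vectors are $\mathcal F_k$-measurable. We have $PZ=Z-I+\Pi$, and its diagonal entries equal $T/N-1$. Therefore
$$\mathbb E_k\xi_y^{k+1}=\xi_y^k-r_{i_k}^k(y^k)+\bar r^k(y^k)-(T/N-1)u+\sum_j(PZ)_{i_kj}d_j .$$
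This is the claimed identity, with $e_y^k=\sum_j(PZ)_{i_kj}d_j-r_{i_k}^{k+1}(y^k)$. The bound on $e_y^k$ holds because the rows of $PZ$ have $\ell^1$ norm at most $\tau$ and $r_{i_k}^{k+1}(\theta^k)=0$. ∎

## B Proof of Lemma 2

The Markov property and $\mathbb E_i\sigma_j\le2T$ give the moment bounds $\mathbb E_i\sigma_j^l\le l!\,(2T)^l$. Since $\eta\le1/(16T)$,
$$\mathbb E_i(1-\eta)^{-2\sigma_j}\le\mathbb E_ie^{4\eta\sigma_j}\le2.\tag{11}$$

Let $W$ be a nonnegative, group-invariant matrix with row sums $1$. By transitivity, its column sums are also $1$. Hence $c_t:=\sum_iW_{ij}\mathbb P_i(\sigma_j=t)$ is a probability distribution on $t\ge1$ that does not depend on $j$. Put $\delta_m^W=\sum_{t>m}c_t$. We claim that
$$\mathbb E\sum_jW_{i_kj}\|\theta^k-w_j^k\|^2\lesssim\big(\gamma^2m^2+\delta_m^W+\rho^2/R^2\big)R_k^2.\tag{12}$$

Let $\mathrm{age}_j$ be $k$ minus the time of the last visit to $j$ before time $k$, or $\infty$ if there was none. Reversing paths and using the symmetry of $P$, we get
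$$\mathbb E\Big[\sum_jW_{i_kj}1_{\{\mathrm{age}_j=t\}}\,\Big|\,\mathcal F_{k-t}\Big]=c_t\qquad(1\le t\le k).$$
For $m\le k$, the total weight of the agents with $\mathrm{age}_j>m$ therefore has conditional mean $\delta_m^W$ given $\mathcal F_{k-m}$. An agent of age $t$ stores $\theta^{k-t}$, and an unvisited agent stores a point of norm at most $R$. Thus
$$\mathbb E\sum_jW_{i_kj}1_{\{\mathrm{age}_j>m\}}\|w_j^k\|^2\le R_k^2\sum_{t>m}c_t(1-\eta)^{-2t}\le2(1-\eta)^{-2m}\delta_m^WR_k^2 .$$
The last step uses the Markov property at time $m$ and (11). Note that $(1-\eta)^{-m}=O(1)$ for $m\le1/\gamma$.

This proves (12) for $m=0$. Taking $W=I$ and $W=\Pi$, and using $\|r_j^k(\theta^k)\|\le\|\theta^k-w_j^k\|$, we obtain $\|\theta^{k+1}-\theta^k\|_2\lesssim\gamma R_k$.

For general $m\le k$, claim (12) now follows from
$$\|\theta^k-w_j^k\|\le\sum_{s=k-m}^{k-1}\|\theta^{s+1}-\theta^s\|+1_{\{\mathrm{age}_j>m\}}\big(\|\theta^{k-m}\|+\|w_j^k\|\big).$$
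For $k<m$, use $\|\theta^k-w_j^k\|\le\sum_{s<k}\|\theta^{s+1}-\theta^s\|+2\rho$ and $R\lesssim R_k$.

Part (i) is (12) with $W=I$ and $W=\Pi$. Here $\delta_m^I=\delta_m$, and $\delta_m^W\le2T/(m+1)$ by Markov's inequality.

For part (ii), the Cauchy–Schwarz inequality gives
$$\|\xi_y^k\|^2\le\tau\sum_j|Z_{i_kj}|\,\big(\|y^k-\theta^k\|+\|\theta^k-w_j^k\|\big)^2 .$$
Apply (12) with $m=0$ and $W_{ij}$ proportional to $|Z_{ij}|$.

Next, the conditional mean minimizes the conditional squared error, so
$$\mathbb E_k\|\xi_y^{k+1}-\mathbb E_k\xi_y^{k+1}\|^2\le\sum_lP_{i_kl}\Big\|\sum_j(Z_{lj}-Z_{i_kj})r_j^{k+1}(y^{k+1})\Big\|^2\le\sum_jW'_{i_kj}\|r_j^{k+1}(y^{k+1})\|^2,$$
where $W'_{ij}=\sum_lP_{il}\|Z_l-Z_i\|_{\ell^1}|Z_{lj}-Z_{ij}|$. This matrix is group-invariant and has row sums at most $\tau$. Finally,
$$\|r_j^{k+1}(y^{k+1})\|\le\|y^{k+1}-\theta^k\|+\|\theta^k-w_j^k\|,$$
and (12) applies with $m=0$ and $W$ proportional to $W'$. ∎

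## C Proof of Lemma 3

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\delta>0$, put
$$\psi_j(x)=\tfrac12\langle x,(H_j-A_j)x\rangle\,\chi(\delta\log\|x\|).$$
This function is smooth, quadratic near $0$, and supported in the unit ball. Its Hessian is $\chi(\delta\log\|x\|)(H_j-A_j)+O(\delta L)$, uniformly in $x$. So $A_j+\nabla^2\psi_j$ is within $O(\delta L)$ of a convex combination of $A_j$ and $H_j$. For small $\delta$, its spectrum lies in $[\mu,L]$.

Let $S_K$ be the finite set of all possible values of $x^0,\dots,x^K$. Choose scalars $t_K>0$ that grow so fast that distinct points of $S=\{0\}\cup\bigcup_Kt_KS_K$ are more than $2$ apart. Define
$$f_j(\theta)=\tfrac12\langle\theta,A_j\theta\rangle+\sum_{p\in S}\psi_j(\theta-p).$$
The terms of the sum have disjoint supports, so $f_j$ satisfies A2 and has bounded third derivatives. At each $p\in S$ we have $\nabla f_j(p)=A_jp$ and $\nabla^2f_j(p)=H_j$. In particular, $\theta^\star=0$.

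Started from $\theta^0=t_Kx^0$, the method therefore satisfies $\theta^k=t_Kx^k$ for all $k\le K$, along every path of the walk. Hence $\mathcal A_K\ge\mathbb E\|x^K\|$. ∎

## D Proof of Lemma 4

Put $\mathsf J=\mathsf A-\mathsf H$ and $J_j=U_j\mathsf JU_j^*$. The linear recursion reads
$$x^{k+1}=x^k-\gamma\Big[\operatorname{diag}(\beta_0,\beta_1I_q)x^k+\frac1N\sum_jJ_jw_j^k+\alpha J_{i_k}(x^k-w_{i_k}^k)\Big].\tag{13}$$
Extend the stationary walk to negative times, and set $x^k=x^0$ for $k<0$. Then $w_j^k$ is always the iterate at the last visit to $j$ before time $k$.

Let $\mathsf m_k=\mathbb E[U_{i_k}^*x^k]\in\mathbb C^2$. Then $\|\mathsf m_k\|\le\mathbb E\|x^k\|$, and $\mathsf m_k=\mathsf e:=(1,0)^\top$ for $k\le0$. With $\Lambda=\operatorname{diag}(1,\lambda_2)$ we have $\mathbb E_kU_{i_{k+1}}^*=\Lambda U_{i_k}^*$.

For $t\ge1$, define
$$\pi_t=\mathbb P_j(\sigma_j=t),\qquad\mathsf X_t=\frac1N\mathbb E_j\big[\operatorname{diag}(1,\varphi_{i_t}^*\varphi_j)\,1_{\{\sigma_j\ge t\}}\big].$$
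By invariance, these do not depend on the starting vertex $j$. Multiply (13) by $U_{i_k}^*$, sort the stored points by their age $t$, and condition on the walk up to time $k-t$. For $k\ge0$ this gives the closed recursion
$$\Lambda^{-1}\mathsf m_{k+1}-\mathsf m_k+\gamma\big(\operatorname{diag}(\beta_0,\beta_1)+\alpha\mathsf J\big)\mathsf m_k+\gamma\sum_{t\ge1}(\mathsf X_t-\alpha\pi_tI)\,\mathsf J\,\mathsf m_{k-t}=0.\tag{14}$$

An excursion from $j$ visits each vertex once on average, so $\sum_t\mathsf X_t=\operatorname{diag}(1,0)$. The constant sequence $\mathsf e$ therefore makes the left side of (14) equal to $\gamma(2\mu+\mathsf A_{00})\mathsf e$. Hence $\mathsf n_k:=\mathsf m_k-\mathsf e$ vanishes for $k\le0$ and satisfies (14) with right side $-\gamma(2\mu+\mathsf A_{00})\mathsf e$.

Let a hat denote the transform $\sum_t\zeta^{-t}(\cdot)_t$. Decomposing paths at their last visit to the starting vertex gives
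$$1-\hat\pi=\frac N{\mathcal G},\qquad\frac{N\hat{\mathsf X}}{1-\hat\pi}=\sum_{t\ge1}\zeta^{-t}\Lambda^t=\operatorname{diag}(1/s_0,1/s_1).$$
Consequently, $\alpha(1-\hat\pi)I+\hat{\mathsf X}$ is the invertible diagonal matrix with entries $(\alpha N+1/s_\ell)/\mathcal G$.

Suppose that the conclusion of the lemma fails. Then $\hat{\mathsf n}$ converges absolutely. Transform the recursion for $\mathsf n_k$, divide by $\gamma$, and multiply on the left by the inverse of this diagonal matrix. We find that $(\mathsf K+\mathsf J)\hat{\mathsf n}$ is a nonzero multiple of $\mathsf e$.

The $2\times2$ matrix $\mathsf K+\mathsf J$ is singular, so its range is spanned by $\mathsf e$ and its second row vanishes. But its lower right entry has imaginary part $\operatorname{Im}K_1\ne0$, a contradiction. ∎

## E Proof of Lemma 5

The eigenvalues of $I-P$ are $\frac1D\sum_{l=1}^D(1-\cos(2\pi k_l/n))$, for integer vectors $k\in(-n/2,n/2]^D$. They are comparable to $\|k\|^2/n^2$, which gives the orders of $t_{\rm rel}$ and $T$. The lower bound on $T$ is (3) with $\operatorname{tr}P^2=N/(2D)$.

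To bound $\tau$, let $Q=(I+P)/2$, so that $Z=\frac12\sum_{t\ge0}(Q^t-\Pi)$. By the coupling inequality, $\|Z_i-Z_j\|_{\ell^1}$ is at most the mean coalescence time of any coupling of two $Q$-walks started at $i$ and $j$.

For neighbors $i,j$, use the standard coupling [15, Ch. 5]. Both walks choose the same coordinate. If they agree in it, they make the same lazy move. Otherwise a fair coin decides which of them moves. Their difference is a simple random walk on $\mathbb Z_n$, started at $\pm1$, that moves with probability $1/D$. It reaches $0$ in mean time $D(n-1)$. Thus $\|Z_i-Z_j\|_{\ell^1}\le Dn$ for neighbors.

The rows of $Z$ sum to the zero vector, and the diameter is at most $Dn/2$. Hence $\|Z_i\|_{\ell^1}\le D^2n^2$, and so $\tau\le D^2n^2$.

Finally, a return to the origin in $\mathbb Z^2$ projects to a return on the torus. For $D=2$, $\delta_m$ is therefore at most the probability that the planar walk does not return within $m$ steps. This tends to zero by Pólya's recurrence theorem. ∎
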